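# The Limits of Domination: Sharp Thresholds for Evidence-Based Rankings

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dwork, Kim, Reingold, Rothblum and Yona (FOCS 2019) proposed two ways of checking a ranking against outcome data. *Domination-compatibility* compares groups two at a time. *Evidence-consistency* asks for one predictor that respects the ranking and matches the success rate of every group. The second notion implies the first. We determine, for finite populations, how much of the converse holds.**

Exact domination-compatibility implies evidence-consistency with error $2-\sqrt3$, and this constant is optimal. When groups are large and individuals have small mass, testing domination on a richer predefined collection brings the error arbitrarily close to $3-2\sqrt2$. As the population grows, no predefined collection of subexponentially many large groups guarantees a smaller constant. Finally, the weaker notion can be harder to audit. Given efficient exact empirical risk minimization over the groups, the evidence-consistency error can be computed in polynomial time, and domination error $0$ can be distinguished from error above $1/2$. For every $\varepsilon>0$, we construct such classes of groups for which distinguishing $0$ from $1/2-\varepsilon$ is NP-hard.

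***Index Terms*—ranking; algorithmic fairness; stochastic dominance; hardness of approximation**

## I. INTRODUCTION

Multi-group notions of fairness ask a model to agree with observed outcomes on every group in a large, overlapping collection [2], [3]. Dwork, Kim, Reingold, Rothblum and Yona [1] carried this program from predictors to rankings. A ranking reports no probabilities, so it is not obvious when it agrees with outcomes. They gave two answers. The first is local: no group should be placed systematically below a less successful one. The second is global: some assignment of probabilities that follows the ranking should explain all the groups at once.

They proved that the global notion with error $\alpha$ implies the local one with error $2\alpha$. The converse fails on a three-group example, for which they report a gap of $0.1$. It holds for the *reflexive* notions, in which groups are intersected with the quantiles of the ranking under examination.

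To our knowledge, these are still the best known relations between the two notions. Every ranking is evidence-consistent with error $1/2$, by way of the constant predictor, and these results leave open whether the local notion guarantees anything more. They also leave open whether a well-chosen collection, fixed in advance, could replace self-reference. In this work we answer both questions with optimal constants. The same analysis determines how well the local notion can be audited.

### A. Contributions and Results

Let $p^*(x)$ be the success probability of individual $x$, and let $\mu_S$ be its mean over a group $S$. We say that $S$ *$\gamma$-dominates* $T$ if, at every cutoff in the ranking, the selected fraction of $T$ exceeds the selected fraction of $S$ by at most $\gamma$. Populations are finite throughout.

**Definition** (from [1], informal). *A ranking is $(\mathcal C,\alpha)$-domination-compatible if $\mu_T\le\mu_S+\gamma+\alpha$ whenever $S,T\in\mathcal C$ and $S$ $\gamma$-dominates $T$. It is $(\mathcal C,\alpha)$-evidence-consistent if some $[0,1]$-valued predictor that follows the ranking has mean within $\alpha$ of $\mu_S$ on every $S\in\mathcal C$.*

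**What domination certifies.** Pairwise checks always yield a nontrivial global explanation, however many groups there are and however they overlap.

**Theorem 1.** *Every $(\mathcal C,0)$-domination-compatible ranking is $(\mathcal C,2-\sqrt3)$-evidence-consistent. No constant smaller than $2-\sqrt3\approx0.268$ works for all collections.*

By duality, a failure of evidence-consistency is witnessed by two *mixtures* of groups. The difficulty is that domination constraints do not pass from groups to their mixtures. We therefore weaken them to constraints on the probability that a member of one group outranks a member of another. These are bilinear, so they do pass to mixtures. A staircase construction shows that the weakening loses nothing in the worst case.

**The value of self-reference.** One may try to certify evidence-consistency on $\mathcal C$ by testing domination on a larger predefined collection. This helps, up to a second constant.

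**Theorem 2** (informal). *If the groups in $\mathcal C$ are large and individuals have small mass, there is a predefined $\mathcal C^+\supseteq\mathcal C$ on which near-exact domination-compatibility implies evidence-consistency on $\mathcal C$ with error at most about $3-2\sqrt2\approx0.172$. Conversely, there is a population with two groups such that every enlargement by subexponentially many large groups admits a ranking with domination error $o(1)$ and evidence-consistency error at least $3-2\sqrt2-o(1)$ on the original two groups.*

Here "subexponential" refers to the size of the population. The lower bound holds even if the enlargement is chosen with full knowledge of $p^*$. The remaining gap disappears if the top and bottom quantiles of the ranking, when they are large, are added to $\mathcal C$ before forming $\mathcal C^+$ (Corollary IV.5).

**Auditing.** For the subgroup fairness notions of [4], auditing is equivalent to weak agnostic learning of the groups. For domination-compatibility, even exact learning does not suffice.

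**Theorem 3** (informal). *Suppose that the population is given explicitly and that weighted empirical risk minimization over $\mathcal C$ takes polynomial time. Then in polynomial time one can compute the evidence-consistency error, and distinguish domination error $0$ from error greater than $1/2$. For every $\varepsilon>0$, there are such collections for which distinguishing $0$ from at least $1/2-\varepsilon$ is NP-hard.*

These collections are built for the reduction. We also treat a natural collection, the groups that are upward closed in the features. There, distinguishing error at most $\varepsilon$ from error at least $1/8-\varepsilon$ is NP-hard under the Small Set Expansion Hypothesis.

### B. Discussion

**Two sources of the gap.** Domination between groups misses violations that appear only when groups are pooled. Predefined groups can repair this defect. Domination also sees only *differences* of success rates, so it accepts explanations that assign negative probabilities to some individuals. Predefined groups cannot repair this defect, and its worst-case cost is $3-2\sqrt2$.

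**What remains open.** For domination error $0<\alpha<1/2$, our upper and lower bounds in the general form of Theorem 1 differ by $\alpha^2/3$. For upward-closed groups, we do not locate the auditing threshold between $1/8$ and $1/2$.

### C. Further Related Work

The closest work is [1], whose definitions we use. The random splitting in Theorem IV.1 adapts the random rounding with which [1] exposes a weakness of evidence-consistency itself.

The probability that one group outranks another is the Mann–Whitney form of the area under an ROC curve [5]. Kallus and Zhou [6] use a label-conditioned version as a fairness measure. The two inequalities in Lemma III.1 are elementary ROC geometry, and only their use here is new. Applying minimax and then sampling, as in Section IV, is familiar from [7]. Encoding NP witnesses with list-decodable codes, as in Section V, appears in [8].

Ardeshir, Deng, Hsu and Liu [9] and Okoroafor [10] show that certain problems coupling a class of groups with a class of hypotheses are NP-hard even when the individual classes are easy to optimize over. Theorem 3 concerns a single class and a fixed ranking, and it gives a constant inapproximability threshold with a matching algorithm.

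## II. RANKINGS AND MIXTURES

In this section we express both notions as numerical errors and introduce a third quantity that connects them.

*Notation and preliminaries.* Let $\mathcal X$ be a finite population, $\mathcal D$ a distribution on it with full support, and $p^*:\mathcal X\to[0,1]$. A ranking $r$ partitions $\mathcal X$ into nonempty *quantiles* $Q_1,\dots,Q_s$ of tied individuals, listed from best to worst. Its *prefixes* are $P_j=Q_1\cup\dots\cup Q_j$ for $0\le j\le s$.

A predictor $p:\mathcal X\to[0,1]$ is *consistent* with $r$ if it is constant on each $Q_j$ and nonincreasing in $j$. The set $\mathcal P(r)$ of consistent predictors is the convex hull of the indicators $\mathbf 1_{P_0},\dots,\mathbf 1_{P_s}$.

A *group* is a nonempty set $S\subseteq\mathcal X$, which we identify with the conditional distribution $\mathcal D_S$. A *mixture* of a collection $\mathcal C$ is a convex combination of these distributions. For distributions $A,B$ on $\mathcal X$, write
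$$\mu_A=\mathbf E_A[p^*],\qquad F_A(j)=A(P_j),\qquad \ell(B,A)=\max_{0\le j\le s}\big(F_B(j)-F_A(j)\big).$$
The *lead* $\ell(T,S)\ge0$ is the least $\gamma$ for which $S$ $\gamma$-dominates $T$. The *residual* of $p$ on $S$ is $e_S(p)=\mu_S-\mathbf E_S[p]$.

**Definition II.1** (Errors of a ranking). *For a ranking $r$ and a collection $\mathcal C$, let*
$$\begin{aligned}
\mathrm{DC}(\mathcal C)&=\max_{S,T\in\mathcal C}\big(\mu_T-\mu_S-\ell(T,S)\big),\\
\mathrm{MC}(\mathcal C)&=\max_{\text{mixtures }A,B}\big(\mu_B-\mu_A-\ell(B,A)\big),\\
\mathrm{EC}(\mathcal C)&=\min_{p\in\mathcal P(r)}\ \max_{S\in\mathcal C}|e_S(p)|.
\end{aligned}$$

A ranking is $(\mathcal C,\alpha)$-domination-compatible in the sense of [1, Definition IV.4] exactly when $\mathrm{DC}(\mathcal C)\le\alpha$. It is $(\mathcal C,\alpha)$-evidence-consistent in the sense of [1, Definition IV.5] exactly when $\mathrm{EC}(\mathcal C)\le\alpha$.

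**Lemma II.2** (Duality). *With $\lambda$ ranging over $[0,1]$ and $A,B$ over mixtures,*
$$\mathrm{MC}(\mathcal C)=\min_{p\in\mathcal P(r)}\max_{S,T\in\mathcal C}\big(e_T(p)-e_S(p)\big),\tag{1}$$
$$\mathrm{EC}(\mathcal C)=\max_{\lambda,A,B}\ \min_j\Big[\lambda\big(\mu_B-F_B(j)\big)-(1-\lambda)\big(\mu_A-F_A(j)\big)\Big].\tag{2}$$
*In particular, $\mathrm{DC}(\mathcal C)\le\mathrm{MC}(\mathcal C)\le2\,\mathrm{EC}(\mathcal C)$.*

*Proof.* Apply the minimax theorem to two finite games. In both, the minimizer picks an index $j$, so its mixed strategies correspond to consistent predictors.

For (1), the maximizer picks a pair $(S,T)$ and receives $(\mu_T-F_T(j))-(\mu_S-F_S(j))$. A mixed strategy matters only through its two marginals.

For (2), the maximizer picks a group and a sign, and receives $\pm(\mu_S-F_S(j))$. A mixed strategy consists of the probability $\lambda$ of the plus sign and a mixture for each sign. ∎

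We will twice use *reflection*, which reverses the ranking and replaces $p^*$ by $1-p^*$. It turns $\mu_A-F_A(j)$ into $-(\mu_A-F_A(s-j))$, so it preserves all three errors. It exchanges $(\lambda,A,B)$ with $(1-\lambda,B,A)$ in (2), and it negates the residuals when $p$ is replaced by $1-p$.

## III. WHAT DOMINATION-COMPATIBILITY CERTIFIES

In this section we prove Theorem 1, together with a version for approximate compatibility. Let
$$g_1(\alpha)=2+\alpha-\sqrt{3+2\alpha}.$$

### A. From pairs of groups to pairs of mixtures

Let $W(B,A)$ be the probability that a draw from $B$ is ranked strictly better than an independent draw from $A$. Unlike the lead, $W$ is bilinear.

**Lemma III.1.** *Let $A,B$ be distributions, let $\kappa\in[0,1]$, and let $h=\max_j(\kappa F_B(j)-F_A(j))$. Then*
$$\ell(B,A)\le W(B,A)\le1-\kappa/2+h.$$

*Proof.* For every $j$ we have $W(B,A)\ge F_B(j)(1-F_A(j))\ge F_B(j)-F_A(j)$, which gives the first inequality. For the second,
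$$W(B,A)=\sum_jB(Q_j)\big(1-F_A(j)\big)\le1+h-\kappa\sum_jB(Q_j)F_B(j).$$
The last sum is the probability that the first of two independent draws from $B$ is ranked at least as well as the second. By symmetry it is at least $1/2$. ∎

**Theorem III.2** (Upper bound in Theorem 1). *If $\mathrm{DC}(\mathcal C)\le\alpha$, then*
$$\mathrm{MC}(\mathcal C)\le\alpha+\tfrac12\qquad\text{and}\qquad\mathrm{EC}(\mathcal C)\le g_1(\alpha).$$

*Proof.* By Lemma III.1, $\mu_T-\mu_S\le\alpha+W(T,S)$ for all $S,T\in\mathcal C$. Averaging over independent choices of $S$ and $T$ extends this inequality to all mixtures $A,B$. With $\kappa$ and $h$ as in the lemma, we obtain
$$\mu_B-\mu_A-h\le1+\alpha-\kappa/2.\tag{3}$$
For $\kappa=1$ we have $h=\ell(B,A)$, and (3) is the first claim.

For the second claim, let $(\lambda,A,B)$ attain the maximum in (2). By reflection we may assume $\lambda\le1/2$. Put $\kappa=\lambda/(1-\lambda)\le1$. Since $\mu_A\ge0$ and $h\ge0$ (take $j=0$),
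$$\mathrm{EC}(\mathcal C)=\frac{\kappa\mu_B-\mu_A-h}{1+\kappa}\le\frac{\kappa(\mu_B-\mu_A-h)}{1+\kappa}\le\frac{\kappa(1+\alpha-\kappa/2)}{1+\kappa},$$
where the last step is (3). Writing $t=1+\kappa$, the AM–GM inequality gives
$$\frac{\kappa(1+\alpha-\kappa/2)}{1+\kappa}=2+\alpha-\frac12\Big(t+\frac{3+2\alpha}{t}\Big)\le g_1(\alpha),\tag{4}$$
with equality when $t=\sqrt{3+2\alpha}$. ∎

### B. A matching construction

We thread one unsuccessful group through a staircase of successful ones. Each step is far enough ahead of that group to pass the pairwise test. Together, the steps force a consistent predictor to overrate it.

**Theorem III.3** (Lower bound in Theorem 1). *For every $\alpha\in[0,1/2)$ and $n\ge1$, there is an instance with $n+1$ disjoint groups such that*
$$\mathrm{DC}(\mathcal C)\le\alpha\qquad\text{and}\qquad\mathrm{EC}(\mathcal C)\ge g_1(\alpha)-\alpha^2/3-1/n.$$

*Proof.* Let $\kappa=\sqrt{3+2\alpha}-1$, so that $\alpha<\kappa<1$. Rank $2n+1$ individuals as
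$$a_1\succ b_1\succ a_2\succ b_2\succ\dots\succ a_n\succ b_n\succ a_{n+1}.$$
The groups are $S=\{a_1,\dots,a_{n+1}\}$ and $T_i=\{b_i\}$ for $i\le n$. Choose $\mathcal D$ so that $\mathcal D_S(a_i)=\kappa/n$ for $i\le n$ and $\mathcal D_S(a_{n+1})=1-\kappa$. Set $p^*=0$ on $S$ and
$$p^*(b_i)=\min\{1,\ 1+\alpha-i\kappa/n\}.$$

To bound $\mathrm{DC}$, it suffices to consider pairs in which the first group has the strictly larger mean. For $(T_i,T_j)$ with $i<j$, the lead is $1$. For $(T_i,S)$, the lead is $1-i\kappa/n\ge\mu_{T_i}-\alpha$. Hence $\mathrm{DC}(\mathcal C)\le\alpha$.

Now suppose that $p\in\mathcal P(r)$ has all residuals at most $\beta$ in absolute value. Then $p(a_i)\ge p(b_i)\ge p^*(b_i)-\beta$ for $i\le n$, and $p(a_{n+1})\ge0$. Therefore
$$\beta\ge\mathbf E_S[p]\ge\frac\kappa n\sum_{i=1}^np^*(b_i)-\kappa\beta.$$
The Riemann sum on the right is within $1/n$ of
$$\int_0^\kappa\min\{1,1+\alpha-u\}\,du=\kappa(1+\alpha-\kappa/2)-\alpha^2/2.$$
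Solving for $\beta$, and using the equality case of (4) and $1+\kappa\ge\sqrt3$, proves the claim. ∎

Taking $\alpha=0$ and $n\to\infty$ completes the proof of Theorem 1.

**Remark III.4.** Adding the quantiles themselves to $\mathcal C$, as considered in [1, Section V-A], does not improve the constant $2-\sqrt3$. Take $\alpha=0$. Tie $a_i$ and $b_i$ with a new individual who has $p^*=1$, choosing its mass so that this quantile has mean $p^*(b_i)$. The quantile then has the same $\mu$ and $F$ as $T_i$. The last quantile has mean $0$, and every $T_i$ leads it by $1$. Both halves of the proof are otherwise unchanged.

## IV. PREDEFINED GROUPS CANNOT REPLACE SELF-REFERENCE

In this section we prove Theorem 2. The relevant function is
$$g_2(\alpha)=\big(\sqrt{2+\alpha}-1\big)^2,\qquad g_2(0)=3-2\sqrt2.$$

### A. A ranking that evades a given collection

Fix $\alpha\in[0,1/2]$ and let $c=\sqrt{2+\alpha}-1$. Then $c\ge\alpha$, $c\in(0.4,0.6)$, and $1+\alpha-c=c(1+c)$. Let $\mathcal X$ consist of two disjoint groups $S,T$ of size $N$, with $\mathcal D$ uniform. Set $p^*=0$ on $S$ and $p^*=1+\alpha-c$ on $T$.

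**Theorem IV.1** (Lower bound in Theorem 2). *Let $\eta\in(0,1/4)$. Let $\mathcal C\supseteq\{S,T\}$ be any collection of groups of mass at least $\gamma$ with $\ln(2|\mathcal C|)<4\gamma\eta^2N$. Then some ranking with two quantiles has*
$$\mathrm{DC}(\mathcal C)\le\alpha+2\eta\qquad\text{and}\qquad\mathrm{EC}(\{S,T\})\ge g_2(\alpha)-\eta.$$

*Proof.* Put all of $T$ in $Q_1$, and put each member of $S$ in $Q_1$ independently with probability $c$. Everyone else forms $Q_2$.

Each $U\in\mathcal C$ has at least $2\gamma N$ members. By Hoeffding's inequality, $F_U(1)$ differs from its expectation by more than $\eta$ with probability at most $2e^{-4\gamma\eta^2N}$. By a union bound, we may fix an outcome in which this happens for no $U$.

If a fraction $\rho$ of $U$ lies in $T$, then
$$\mu_U-\mathbf E[F_U(1)]=\rho(1+\alpha-c)-\rho-(1-\rho)c=\rho\alpha-c.$$
All residuals of $\mathbf 1_{Q_1}$ therefore lie in $[-c-\eta,\ \alpha-c+\eta]$. By (1), $\mathrm{DC}(\mathcal C)\le\mathrm{MC}(\mathcal C)\le\alpha+2\eta$.

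Next, let $c'=F_S(1)\ge c-\eta$. Suppose a consistent predictor takes the value $v$ on $Q_1$ and has error at most $\beta$ on both $S$ and $T$. Then $\beta\ge c'v$ and $\beta\ge c(1+c)-v$. Eliminating $v$,
$$\beta\ge c(1+c)\frac{c'}{1+c'}\ge c^2-\eta,$$
because $c(1+c)\le1$ and $x\mapsto x/(1+x)$ is increasing and $1$-Lipschitz for $x\ge0$. ∎

### B. An optimal predefined collection

We first show that $g_2$ bounds the error when all mixtures are tested. We then simulate mixtures by actual groups.

**Lemma IV.2.** *If $\mathrm{MC}(\mathcal C)\le\alpha$, then $\mathrm{EC}(\mathcal C)\le g_2(\alpha)$.*

*Proof.* By (1), some $p\in\mathcal P(r)$ has all its residuals in an interval $[-c,\alpha-c]$, for some real $c$. Reflection replaces $c$ by $\alpha-c$, so we may assume $c\ge\alpha/2$. Residuals are at least $-1$, so $c\le1+\alpha$. Thus $\theta=(1+\alpha-c)/(1+c)$ lies in $[0,1]$, and $\theta p\in\mathcal P(r)$. For every $S\in\mathcal C$,
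$$\begin{aligned}
\theta\,\mathbf E_S[p]-\mu_S&\le\theta(\mu_S+c)-\mu_S\le\theta c,\\
\mu_S-\theta\,\mathbf E_S[p]&\le(\alpha-c)+(1-\theta)=\theta c.
\end{aligned}$$
With $t=1+c$, we have $\theta c=3+\alpha-t-(2+\alpha)/t\le3+\alpha-2\sqrt{2+\alpha}=g_2(\alpha)$. ∎

Fix $\gamma,\eta\in(0,1)$ and let $K=\lceil13/(\gamma^2\eta^3)\rceil$. Let $\mathcal H$ be a family of at most $4|\mathcal X|^2$ functions $\mathcal X\to[K]$ under which any two distinct individuals collide with probability at most $1/K$ [11]. Define $\mathcal C^+$ to consist of all sets of mass at least $\gamma/2$ of the form
$$U=\{x:x\in S_{H(x)}\},\qquad S_1,\dots,S_K\in\mathcal C,\quad H\in\mathcal H.$$
This collection depends on neither $p^*$ nor the ranking. It has at most $4|\mathcal X|^2|\mathcal C|^K$ members, so for $\mathcal C=\{S,T\}$ and large $N$ it is among the collections covered by Theorem IV.1.

**Theorem IV.3** (Upper bound in Theorem 2). *Suppose that every group in $\mathcal C$ has mass at least $\gamma$ and every individual has mass at most $1/K$. Then $\mathcal C\subseteq\mathcal C^+$, and for every $p^*$ and every ranking,*
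$$\mathrm{MC}(\mathcal C)\le\mathrm{DC}(\mathcal C^+)+6\eta\qquad\text{and}\qquad\mathrm{EC}(\mathcal C)\le g_2\big(\mathrm{DC}(\mathcal C^+)\big)+6\eta.$$

The proof rests on the following approximation.

**Lemma IV.4.** *Under these assumptions, for every $p^*$, ranking and mixture $A$ of $\mathcal C$, some $U\in\mathcal C^+$ satisfies $|\mu_U-\mu_A|\le\eta$ and $|F_U(j)-F_A(j)|\le2\eta$ for all $j$.*

*Proof.* Write $A=\sum_Sa_S\mathcal D_S$, and let $\zeta=(\sum_Sa_S/\mathcal D(S))^{-1}\ge\gamma$. Draw $S_1,\dots,S_K$ independently, choosing $S$ with probability $\zeta a_S/\mathcal D(S)$. Draw $H\in\mathcal H$ uniformly and independently. The resulting set $U$ contains $x$ with probability $\zeta A(x)/\mathcal D(x)$, even conditionally on $H$.

For $f:\mathcal X\to[-1,1]$, the variable $Y_f=\sum_{x\in U}\mathcal D(x)f(x)$ therefore has mean $\zeta\,\mathbf E_A[f]$. Given $H$, the memberships of $x$ and $x'$ are independent unless $H(x)=H(x')$. For $x\ne x'$, their covariance is thus at most $1/(4K)$ in absolute value. It follows that
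$$\mathrm{Var}(Y_f)\le\frac14\sum_x\mathcal D(x)^2+\frac1{4K}\le\frac1{2K}.$$

Partition the indices $j$ by the value of $\lfloor F_A(j)/\eta\rfloor$, and let $J$ contain the first and last index of each part. Consider the tests $1$, $\ p^*-\mu_A$, and $\mathbf 1_{P_j}-F_A(j)$ for $j\in J$. There are at most $6/\eta$ of them. By Chebyshev's inequality, the probability that some $Y_f$ deviates from its mean by more than $\gamma\eta/2$ is at most $12/(K\gamma^2\eta^3)<1$.

Fix an outcome with no such deviation. The first test gives $\mathcal D(U)\ge\gamma/2$. The others then give $|\mu_U-\mu_A|\le\eta$, and $|F_U(j)-F_A(j)|\le\eta$ for $j\in J$. Since $F_U$ is monotone and $F_A$ varies by at most $\eta$ on each part, the bound $2\eta$ holds for all $j$. ∎

*Proof of Theorem IV.3.* Taking $S_1=\dots=S_K$ shows that $\mathcal C\subseteq\mathcal C^+$. Apply Lemma IV.4 to the two mixtures attaining $\mathrm{MC}(\mathcal C)$. The difference of means changes by at most $2\eta$ and the lead by at most $4\eta$, which gives the first inequality. The second follows from Lemma IV.2, since $g_2$ is increasing and $1$-Lipschitz. ∎

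### C. Two quantiles close the gap

**Corollary IV.5.** *Under the assumptions of Theorem IV.3, suppose also that $Q_1$ and $Q_s$ have mass at least $\gamma$. Let $\mathcal B=\mathcal C\cup\{Q_1,Q_s\}$. Then $\mathrm{EC}(\mathcal C)\le\mathrm{DC}(\mathcal B^+)+6\eta$.*

*Proof.* Let $\alpha=\mathrm{MC}(\mathcal B)$, which is at most $\mathrm{DC}(\mathcal B^+)+6\eta$. By (1), adding a constant to some consistent predictor gives a function $\tilde p$ whose residuals on $\mathcal B$ lie in $[-\alpha/2,\alpha/2]$. Its largest value is within $\alpha/2$ of $\mu_{Q_1}$, and its smallest is within $\alpha/2$ of $\mu_{Q_s}$. Clipping $\tilde p$ to $[0,1]$ thus moves each value by at most $\alpha/2$. The result is a consistent predictor with error at most $\alpha$. ∎

## V. AUDITING DOMINATION-COMPATIBILITY

In this section we prove Theorem 3. The auditor receives $\mathcal X$, $\mathcal D$, $p^*$ and $r$ explicitly, with rational entries, together with a description of a possibly exponential collection $\mathcal C$. Revealing $p^*$ only strengthens the lower bounds.

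An *optimizer* takes the description of $\mathcal C$ and weights $w:\mathcal X\to\mathbb Q$, and returns a group $S\in\mathcal C$ maximizing $\sum_{x\in S}w(x)$. This is exact weighted empirical risk minimization over $\mathcal C$.

### A. What an optimizer can audit

**Proposition V.1.** *With a polynomial-time optimizer, $\mathrm{EC}(\mathcal C)$ and $\mathrm{MC}(\mathcal C)$ can be computed in polynomial time. Consequently, $\mathrm{DC}(\mathcal C)\le\alpha$ can be distinguished from $\mathrm{DC}(\mathcal C)>\alpha+1/2$ in polynomial time.*

*Proof.* Consider the polytope of triples $(p,a,b)\in\mathcal P(r)\times[-1,1]^2$ with $a\le e_S(p)\le b$ for all $S\in\mathcal C$. A violated group constraint, if there is one, is found by calling the optimizer on the weights $\mathcal D\cdot(p^*-p-b)$ and $\mathcal D\cdot(a-p^*+p)$. The ellipsoid method therefore optimizes linear functions over this polytope in polynomial time [12].

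By (1), the minimum of $b-a$ is $\mathrm{MC}(\mathcal C)$. The minimum of $b$ subject to $a=-b$ is $\mathrm{EC}(\mathcal C)$. Finally, $\mathrm{DC}\le\mathrm{MC}\le\mathrm{DC}+1/2$ by Theorem III.2, so it suffices to compare $\mathrm{MC}(\mathcal C)$ with $\alpha+1/2$. ∎

### B. The threshold 1/2 is optimal

**Theorem V.2.** *For every $\varepsilon\in(0,1/2)$, there is a polynomial-time map from 3-CNF formulas $\varphi$ to auditing instances with collections $\mathcal C_\varphi$, described by $\varphi$, such that:*

- *the collections $\mathcal C_\varphi$ have a deterministic polynomial-time optimizer;*
- *every group has mass $\Omega(\varepsilon)$, and the ranking has $O(1/\varepsilon)$ quantiles;*
- *$\mathrm{DC}(\mathcal C_\varphi)=0$ if $\varphi$ is unsatisfiable, and $\mathrm{DC}(\mathcal C_\varphi)\ge1/2-\varepsilon$ otherwise.*

We build another staircase and add, for each satisfying assignment, a group spread evenly over its steps. Such a group witnesses a large violation. To keep optimization easy, we arrange that whenever it beats all the ordinary groups, the weights reveal the assignment.

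We use the following result of Guruswami and Sudan [13]. *For every fixed prime $q$ and $\rho>0$, there are polynomial-time encodings $\mathrm{Enc}:\{0,1\}^n\to\mathbb Z_q^m$, with $m=\mathrm{poly}(n)$, and a polynomial-time algorithm that lists all $z$ for which $\mathrm{Enc}(z)$ agrees with a given word in at least $(1/q+\rho)m$ coordinates.*

*Proof.* Let $q$ be the least prime that is at least $\max\{7,5/(2\varepsilon)\}$, and represent $\mathbb Z_q$ by $\{1,\dots,q\}$. Take the code above with $\rho=q^{-3}$, where $n$ is the number of variables of $\varphi$.

**The instance.** Let $J=[m]\times\mathbb Z_q$ be a set of *positions*. The population consists of $J\times\mathbb Z_q$ and a disjoint set $S$ of $qm$ individuals, with $\mathcal D$ uniform. For $u=1,\dots,q$, the quantile $Q_u$ consists of $J\times\{u\}$ and $m$ members of $S$. Set $p^*(j,u)=1-u/q$, and set $p^*=2/q$ on $S$.

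A *word* $\sigma:J\to\mathbb Z_q$ defines the group $T_\sigma=\{(j,\sigma(j)):j\in J\}$. Call $\sigma$ *plain* if it differs from a constant word in at most $m$ positions. For an assignment $z$, let $\sigma_z(i,a)=\mathrm{Enc}(z)_i+a \pmod q$. Define
$$\mathcal C_\varphi=\{S\}\cup\{T_\sigma:\sigma\text{ is plain}\}\cup\{T_{\sigma_z}:z\text{ satisfies }\varphi\}.$$
Every group has mass $1/(q+1)$.

**Satisfiable formulas.** The word $\sigma_z$ uses each symbol exactly $m$ times. Hence $T_{\sigma_z}$ has lead $0$ over $S$ and mean $1/2-1/(2q)$. If $z$ satisfies $\varphi$, this gives $\mathrm{DC}(\mathcal C_\varphi)\ge1/2-5/(2q)\ge1/2-\varepsilon$.

**Unsatisfiable formulas.** The consistent predictor equal to $1-u/q$ on $Q_u$ has residual $0$ on every $T_\sigma$. By Lemma II.2, no pair of these groups gives a violation.

It remains to compare $S$ with $T=T_\sigma$, where $\sigma$ equals some $u$ on at least a $1-1/q$ fraction of positions. In one direction,
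$$\mu_T-\mu_S\le1-\frac uq+\frac1q-\frac2q\le F_T(u)-F_S(u)\le\ell(T,S).$$
In the other direction, if $u\le3$, then $\mu_T\ge(1-1/q)(1-3/q)\ge2/q=\mu_S$, since $q\ge7$. If $u\ge4$, then
$$\ell(S,T)\ge F_S(3)-F_T(3)\ge2/q\ge\mu_S-\mu_T.$$
Thus $\mathrm{DC}(\mathcal C_\varphi)=0$.

**The optimizer.** Given $w$, the best plain word is easy to find: for each constant word, optimally change the $m$ positions that offer the largest gains. It therefore suffices to list every $z$ for which $\sigma_z$ strictly beats all plain words. We can then discard the assignments that do not satisfy $\varphi$, and compare the rest with $S$ and the best plain word.

Let $w_j(u)=w(j,u)-\frac1q\sum_vw(j,v)$. This centering shifts the values of all words equally. Let $d_j=\max_uw_j(u)\ge0$. Let $I$ consist of $m$ positions with the largest $d_j$, and let $\theta=\min_{j\in I}d_j$.

Choosing the best symbols on $I$ and a common uniformly random symbol elsewhere gives a plain word of expected value $\sum_{j\in I}d_j$. Some plain word attains at least this value. If $\theta=0$, no word exceeds it, and we are done.

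Otherwise, let $w'_j=(\theta/d_j)w_j$ for $j\in I$, and $w'_j=w_j$ elsewhere. Each $w'_j$ sums to zero and is at most $\theta$, so it is at least $-(q-1)\theta$. For $j\in I$ we also have $w_j(u)-w'_j(u)\le d_j-\theta$. If $\sigma_z$ beats all plain words, it follows that
$$\sum_{j\in J}w'_j(\sigma_z(j))>\sum_{j\in I}d_j-\sum_{j\in I}(d_j-\theta)=\theta m.\tag{5}$$

For $i\in[m]$ and $v\in\mathbb Z_q$, define
$$\pi_i(v)=\frac1q+\frac1{q^3\theta}\sum_{a\in\mathbb Z_q}w'_{(i,a)}(v+a).$$
By the properties of $w'$, each $\pi_i$ is a probability distribution. By (5),
$$\sum_{i=1}^m\pi_i(\mathrm{Enc}(z)_i)>(1/q+q^{-3})m.$$

Generate a string in $\mathbb Z_q^m$ with marginals $\pi_i$ by applying their inverse distribution functions to a single uniform number in $[0,1)$. At most $qm$ strings can result, and they can be enumerated without knowing $z$. By averaging, one of them agrees with $\mathrm{Enc}(z)$ in more than $(1/q+\rho)m$ coordinates. List-decoding all of them produces the required list in polynomial time. ∎

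### C. Hardness for upward-closed groups

Suppose that individuals have Boolean feature vectors. A group is *upward closed* if, whenever it contains an individual, it contains everyone whose features are coordinatewise at least as large. Let $\mathcal C_\uparrow$ be the collection of all nonempty upward-closed groups. It has a polynomial-time optimizer, because a maximum-weight closed set can be found by a minimum cut [14]. Nonemptiness is enforced by forcing in each individual in turn.

We use a result of Manurangsi [15, Lemma 9]. *Assume the Small Set Expansion Hypothesis. For every $\delta>0$, given a bipartite graph with $n$ vertices on each side, it is NP-hard to distinguish the case that it contains $K_{(1/2-\delta)n,(1/2-\delta)n}$ from the case that it contains no $K_{\delta n,\delta n}$.*

**Theorem V.3.** *Assume the Small Set Expansion Hypothesis. For every $\varepsilon\in(0,1/16)$, it is NP-hard to distinguish $\mathrm{DC}(\mathcal C_\uparrow)\le\varepsilon$ from $\mathrm{DC}(\mathcal C_\uparrow)\ge1/8-\varepsilon$. This holds even when the ranking has two quantiles and every group has mass at least $1/3$.*

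*Proof.* Take $\delta=\varepsilon$ and a bipartite graph with sides $L,R$ of size $n\ge2$. Let $\mathcal X=L\cup R\cup Z$, where $|Z|=n$, with $\mathcal D$ uniform.

Features are indexed by $L\cup R$. A vertex in $L$ has only its own feature. A vertex in $R$ has its own feature and those of its non-neighbors in $L$. Members of $Z$ have every feature. The groups in $\mathcal C_\uparrow$ are then exactly the sets $U=Z\cup L'\cup R'$ for which $L'\subseteq L$ and $R\setminus R'$ span a complete bipartite subgraph.

Let $Q_1=L\cup R$ and $Q_2=Z$. Set $p^*=1/2$ on $L$ and $p^*=0$ elsewhere. Write $x=|L'|/n$, $y=|R'|/n$, $F_U=F_U(1)$, and $(t)_+=\max\{t,0\}$. Then $\ell(T,S)=(F_T-F_S)_+$, and
$$F_U=\frac{x+y}{1+x+y},\qquad\mu_U=\frac{x}{2(1+x+y)}=\Big(F_U-\frac12\Big)_++\frac{\min\{x,1-y\}}{2(1+x+y)}.$$

If the graph has no $K_{\delta n,\delta n}$, the last term lies in $[0,\delta/2]$ for every group. Since $(t-1/2)_+$ is nondecreasing and $1$-Lipschitz, every pair satisfies $\mu_T-\mu_S\le\ell(T,S)+\delta/2$.

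If the graph has the large biclique, it gives a group $T$ with $x=1-y=1/2-\delta$. Then $F_T=1/2$ and $\mu_T=1/8-\delta/4$. The group $S=Z\cup R$ has $F_S=1/2$ and $\mu_S=0$. Hence $\mathrm{DC}(\mathcal C_\uparrow)\ge1/8-\delta/4$. ∎

## REFERENCES

[1] C. Dwork, M. P. Kim, O. Reingold, G. N. Rothblum, and G. Yona, "Learning from outcomes: Evidence-based rankings," in *FOCS*, 2019.

[2] Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum, "Multicalibration: Calibration for the (computationally-identifiable) masses," in *ICML*, 2018.

[3] M. P. Kim, A. Ghorbani, and J. Zou, "Multiaccuracy: Black-box post-processing for fairness in classification," in *AIES*, 2019.

[4] M. Kearns, S. Neel, A. Roth, and Z. S. Wu, "Preventing fairness gerrymandering: Auditing and learning for subgroup fairness," in *ICML*, 2018.

[5] D. Bamber, "The area above the ordinal dominance graph and the area below the receiver operating characteristic graph," *Journal of Mathematical Psychology*, vol. 12, 1975.

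[6] N. Kallus and A. Zhou, "The fairness of risk scores beyond classification: Bipartite ranking and the xAUC metric," arXiv:1902.05826, 2019.

[7] L. Trevisan, M. Tulsiani, and S. Vadhan, "Regularity, boosting, and efficiently simulating every high-entropy distribution," in *CCC*, 2009.

[8] R. Kumar and D. Sivakumar, "Proofs, codes, and polynomial-time reducibilities," in *CCC*, 1999.

[9] N. Ardeshir, S. Deng, D. Hsu, and J. Liu, "Group-realizable multi-group learning by minimizing empirical risk," arXiv:2601.16922, 2026.

[10] P. Okoroafor, "Sample-optimal multi-group learning with an ERM oracle," arXiv:2610.15916, 2026.

[11] J. L. Carter and M. N. Wegman, "Universal classes of hash functions," *Journal of Computer and System Sciences*, vol. 18, 1979.

[12] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[13] V. Guruswami and M. Sudan, "List decoding algorithms for certain concatenated codes," in *STOC*, 2000.

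[14] J.-C. Picard, "Maximal closure of a graph and applications to combinatorial problems," *Management Science*, vol. 22, 1976.

[15] P. Manurangsi, "Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis," arXiv:1705.03581, 2017.
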